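# Sharper Competitive Ratios for Energy Efficient Online Scheduling on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs arrive online and must be run, without migration, on unrelated speed-scalable machines. The cost is weighted flow time plus energy. For the power function $s^\alpha$, Devanur and Huang gave upper and lower bounds of order $\alpha/\log\alpha$ that are a factor 32 apart. Let $\rho_\alpha\sim\alpha/\ln\alpha$ be the root above 1 of $\rho-\rho^{1-1/\alpha}=1-1/\alpha$.

We show that no randomized immediate-dispatch algorithm has ratio below $\rho_\alpha$. For fractional flow time with jobs that may be split on arrival, this ratio is attained for every $\alpha>1$. For integral flow time with unsplittable jobs, we give a deterministic immediate-dispatch algorithm with ratio at most $\frac32\rho_\alpha$. It lowers the known ratio from 4 to 2 for $\alpha=2$ and from 5.581 to 2.765 for $\alpha=3$, both within 10% of our lower bound. For fractional flow time with unsplittable jobs, the best deterministic immediate-dispatch ratio is $(2+o(1))\alpha/\ln\alpha$. Finally, for every superlinear convex power function we determine the optimal ratio up to an absolute constant.

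## 1 Introduction

In the speed scaling model, a machine running at speed $s$ draws power $f(s)$. The standard example is $f(s)=s^\alpha$ with $\alpha$ equal to 2 or 3. We study unrelated machines, where the volume and weight of a job depend on the machine that runs it. Preemption is allowed and migration is not. The goal is to minimize energy plus weighted flow time, either integral or fractional. Sections 2 and 3 give the definitions.

The best bounds we know of are those of Devanur and Huang [11]. Let $\Gamma_f$ be the least $\alpha$ such that $f(cs)\le c^\alpha f(s)$ for all $c\ge1$ and $s\ge 0$. For differentiable $f$ this is their parameter $\sup_s sf'(s)/f(s)$. When $\Gamma_f=\alpha$, their main theorem gives, for both objectives and every $C\ge1$, the ratio
$$2\cdot\frac{C^\alpha+\alpha-1}{\alpha-(\alpha-1)/C}.\tag{1.1}$$
They deduce the upper bound $8\alpha/\log_2\alpha$, and they give a lower bound of $\alpha/(4\log_2\alpha)$ for $s^\alpha$. Their algorithms and their lower bound argument use *immediate dispatch*: each job is committed to a machine on arrival.

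Our bounds are expressed through the unique $\rho_\alpha>1$ with
$$\rho_\alpha-\rho_\alpha^{1-1/\alpha}=1-1/\alpha.\tag{1.2}$$
Thus $\rho_2=1+\sqrt3/2=1.866\ldots$ and $\rho_3=2.517\ldots$. The function $\rho-\rho^{1-1/\alpha}$ increases on $[1,\infty)$, and its value at $k\alpha/\ln\alpha$ tends to $k$ as $\alpha\to\infty$. Hence $\rho_\alpha\sim\alpha/\ln\alpha$.

We prove the following. All our algorithms are deterministic and dispatch immediately.

* **Integral flow time.** If $\Gamma_f\le\alpha$, the ratio $\frac32\rho_\alpha$ is achievable. The ratio is 2 for $\alpha=2$ and 2.765 for $\alpha=3$. The bound (1.1) is never below $2\rho_\alpha$ (Lemma 2.5), so this is an improvement for every $\alpha>1$.
* **An exact ratio.** For $f(s)=s^\alpha$, no randomized immediate-dispatch algorithm beats $\rho_\alpha$, for either objective. For fractional flow time with splittable jobs, $\rho_\alpha$ is attained.
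* **Fractional flow time.** For $f(s)=s^\alpha$ and unsplittable jobs, the optimal deterministic immediate-dispatch ratio is $(2+o(1))\alpha/\ln\alpha$. The new part here is the lower bound, since tuning $C$ in (1.1) already gives this leading constant.

**Table 1.** Immediate-dispatch ratios for $f(s)=s^\alpha$. Intervals give lower and upper bounds. The last column is the coefficient of $\alpha/\ln\alpha$ for deterministic algorithms.

| | $\alpha=2$ | $\alpha=3$ | $\alpha\to\infty$ |
|---|---|---|---|
| Either objective, from [11] | $[1,\ 4]$ | $[1,\ 5.581]$ | $[0.173,\ 2]$ |
| Integral (Cor. 3.1, Thms. 5.1, 5.2) | $[1.866,\ 2]$ | $[2.517,\ 2.765]$ | $[1.36,\ 1.5]$ |
| Fractional (Thms. 2.1, 5.1, 5.2) | $[1.866,\ 2.325]$ | $[2.517,\ 3.321]$ | exactly 2 |
| Fractional, splittable (Thms. 2.1, 5.1) | exactly $\rho_2$ | exactly $\rho_3$ | exactly 1 |

We do not close the intervals in the table. They remain open, as do the sharp constants when dispatch may be delayed.

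For general $f$, the lower bound of [11] needs a local growth condition, and $\Gamma_f/\log\Gamma_f$ can have the wrong order. Define
$$\Lambda_f=\inf\{L\ge1:\ f((1+1/L)s)\le Lf(s)\text{ for all }s\}.$$
For every superlinear convex $f$, the optimal ratio for integral flow time is $\Theta(\Lambda_f)$, with or without immediate dispatch, and likewise for fractional flow time (Theorem 5.3). The upper bound can also be deduced from Theorem 4.1 of [11]; the matching lower bound is ours. The value $\Lambda_f$ can be as small as $O(\sqrt{\Gamma_f})$.

With $(1+\epsilon)$-speed augmentation, [11] gives the ratio $2+2/\epsilon$. We obtain $\frac12+\frac3{2\epsilon}$ for integral flow time when $\epsilon\le1$, and $1+2/\epsilon$ for fractional flow time. The latter is exactly optimal for deterministic immediate dispatch on fixed-speed machines when $\epsilon<\sqrt2$.

**Techniques and proof overview.** As in [2, 11], we compare the price of a job on arrival with the price of running it when the optimum does. The factor 2 in (1.1) comes from a separate term in the convex program, which covers a job's effect on its own price. We instead charge that effect together with the energy of the optimum.

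For integral flow time, our algorithm inflates all weights and never revises a job's speed. The gap between completion time and mean busy time then absorbs part of the charge. Leaving speeds unchanged appears as a proof device in Lemma 3.1 of [11]. The mean busy time inequality is standard (see [13]).

In the main lower bound, each machine follows a random walk, and a job can go to any machine with a given history. A price that drifts down at no more than unit rate certifies the cost of every online algorithm. Nested random sets of machines are familiar from load balancing [4, 7]. Our other lower bounds combine the job stream of [11] with the tournament of [4, 8] and the three-machine gadget of [12].

**Related work.** Flow time plus energy was introduced by Albers and Fujiwara [1]. Single machines were studied further in [3, 5, 6], and [3] obtains ratio 2 for unit weights. Heterogeneous machines were treated in [2, 9, 14]. Nguyen [18] obtained $O(\alpha/\log\alpha)$ independently of [11].

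**Recent related work.** Later papers study non-clairvoyant algorithms with migration [15, 16] and power costs without flow time [17]. The coefficient $1+2/\epsilon$ also appears in the fixed-speed potential analysis of Chen, Im and Petety [10].

## 2 Weighted fractional flow-time plus energy

A *power function* $f:[0,\infty)\to[0,\infty]$ is convex, non-decreasing, lower semicontinuous, and finite at some positive speed. It satisfies $f(0)=0$ and is superlinear, meaning $f(s)/s\to\infty$. A *fixed-speed* machine has $f=0$ on $[0,1]$ and $f=\infty$ beyond. We write $\alpha'=\alpha/(\alpha-1)$.

**Input:** Job $j$ has a release time $r_j$. On each machine $i$ where it is allowed, it has volume $v_{ij}>0$ and weight $w_{ij}>0$. Its inverse density there is $z_{ij}=v_{ij}/w_{ij}$.

**Output:** A machine for each job, and a job and a speed for each machine at each time. In the *splittable* variant, job $j$ may instead be divided into fractions $x_i$ summing to 1. Machine $i$ then receives a separate job of volume $x_iv_{ij}$ and weight $x_iw_{ij}$.

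**Constraints:** Every job receives its whole volume after its release.

**Objectives:** The energy $E$ is the time integral of $f(\text{speed})$, summed over machines. Let $W_i(t)$ be the sum, over the released jobs on machine $i$, of weight times unfinished fraction. The fractional flow time is $F=\sum_i\int W_i(t)\,dt$. A job processed at speeds $s_{ij}(t)$ contributes
$$F_j=\sum_i\int(t-r_j)\,\frac{s_{ij}(t)}{z_{ij}}\,dt .$$
The cost is $F+E$.

Online, a job is revealed at its release time. Simultaneous jobs are revealed one at a time, and an immediate-dispatch algorithm assigns or splits each before seeing the next. Stars refer to a fixed offline schedule of finite cost $\mathrm{OPT}=F^*+E^*$.

### 2.1 The greedy algorithm

Define
$$g(W)=\inf_{s>0}\frac{W+f(s)}{s},\qquad G(W)=\int_0^Wg(y)\,dy .$$
The function $g$ is continuous, concave and non-decreasing. For $W>0$ the infimum is attained, and we let $\bar s(W)$ be the least minimizer. Then $1/\bar s(W)$ is a supergradient of $g$ at $W$, so $g'=1/\bar s$ almost everywhere.

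Let $W_i(\zeta,t)$ be the part of $W_i(t)$ due to jobs of inverse density at least $\zeta$. We use the following potential, whose integral over densities is as in [5, 14]:
$$\Phi(t)=\sum_i\int_0^\infty G(W_i(\zeta,t))\,d\zeta .$$

> **Fractional greedy algorithm** (parameter $C\ge1$)
>
> **Speed scaling:** A busy machine $i$ runs at speed $C\bar s(W_i(t))$.
>
> **Job selection:** Run a job of least inverse density.
>
> **Job assignment:** Assign job $j$, or split it if allowed, so as to minimize the increase $\Delta_j$ of $\Phi$.

The speed and selection rules are those of the aggressive algorithm of [11].

**Theorem 2.1.** *Let $\Gamma_f\le\alpha$. For suitable $C$, the algorithm is $\rho_\alpha$-competitive for splittable jobs and $2\rho_\alpha$-competitive for unsplittable jobs. In the latter case it achieves 2.325 for $\alpha=2$ and 3.321 for $\alpha=3$.*

### 2.2 Proof of Theorem 2.1

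**Lemma 2.1.** *Let $\Gamma_f\le\alpha$ and $0<\kappa\le1$. Then $\kappa s\,g(W)\le\kappa^{\alpha'}W+f(s)$ for all $s,W\ge0$. Moreover, $W\le(\alpha-1)f(\bar s(W))$ for $W>0$.*

*Proof.* For $c\ge1$ we have $cs\,g(W)\le W+f(cs)\le W+c^\alpha f(s)$. Divide by $c^\alpha$ and take $c^{1-\alpha}=\kappa$ to get the first claim. At $s=\bar s(W)$, the same inequality reads $c(W+f(s))\le W+c^\alpha f(s)$, with equality at $c=1$. Comparing derivatives at $c=1$ gives the second claim. ∎

Let $E_0=\sum_i\int f(\bar s(W_i(t)))\,dt$, integrated over busy times.

**Lemma 2.2.** $\sum_j\Delta_j=C(F+E_0)$.

*Proof.* Suppose machine $i$ is running a job of inverse density $z_0$, and write $W=W_i(t)$. Then $\dot W=-C\bar s(W)/z_0$. So $g(W)$ falls at the constant rate $C/z_0$, and all jobs finish in finite time.

During this processing, $W_i(\zeta,t)$ equals $W$ for $\zeta\le z_0$ and is constant for $\zeta>z_0$. The machine's term in $\Phi$ therefore falls at rate
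$$C\bar s(W)g(W)=C\big(W+f(\bar s(W))\big).$$
The claim follows because $\Phi$ starts and ends at zero. ∎

Define the price
$$\pi_i(z,y,t)=\int_0^zg(W_i(\zeta,t)+y)\,d\zeta .$$
Adding weight $w$ of inverse density $z$ to machine $i$ raises $\Phi$ by $\int_0^w\pi_i(z,y,t)\,dy$.

**Lemma 2.3.** *For $t>r$ and $y\ge0$,*
$$\pi_i(z,y,r)\le C(t-r)+z\,g(W_i(t)+y).$$
*The left side may be evaluated before or after any dispatch at time $r$.*

*Proof.* Arrivals do not decrease $\pi_i$. While a job of inverse density $z_0$ runs, $\pi_i$ equals $\min(z,z_0)\,g(W+y)$ plus a constant. By concavity, $g(W+y)$ falls no faster than $g(W)$, so $\pi_i$ falls at rate at most $C$. Finally, $\pi_i(z,y,t)\le z\,g(W_i(t)+y)$. ∎

Set $\chi=0$ for splittable jobs and $\chi=1$ for unsplittable jobs.

**Lemma 2.4.** *Suppose $\kappa,\sigma>0$ satisfy $\kappa C+\chi\sigma\le1$ and*
$$\kappa s\,g(W)\le\sigma W+f(s)\quad\text{for all }s,W\ge0.\tag{2.1}$$
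*Then $\kappa C(F+E_0)-\sigma F\le\mathrm{OPT}$.*

*Proof.* First let jobs be splittable. The increase $\Delta_{ij}(x)$ from placing a fraction $x$ of job $j$ on machine $i$ is convex and differentiable, and it vanishes at 0. By optimality of the chosen split,
$$\Delta_j\le\sum_ix_i\Delta_{ij}'(x_i)=\min_i\Delta'_{ij}(x_i)=\min_iw_{ij}\,\pi_i(z_{ij},0,r_j),$$
where $\pi_i$ is evaluated just after the dispatch. Apply Lemma 2.3 and average over $(i,t)$ with the probability density $s^*_{ij}(t)/v_{ij}$:
$$\Delta_j\le CF_j^*+\sum_i\int s^*_{ij}(t)\,g(W_i(t))\,dt .$$

Now let jobs be unsplittable. Suppose the offline schedule puts $j$ on machine $i$, and let $y(t)$ be the job's remaining fractional weight there. Then $\dot y=-s^*_{ij}/z_{ij}$ and $\int_{r_j}^\infty y\,dt=F_j^*$. The algorithm could have chosen machine $i$. Evaluating $\pi_i$ just before the dispatch, substituting $y=y(t)$ and applying Lemma 2.3 gives
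$$\Delta_j\le\int_0^{w_{ij}}\pi_i(z_{ij},y,r_j)\,dy\le CF_j^*+\int s^*_{ij}(t)\,g(W_i(t)+y(t))\,dt .$$

In both cases, multiply by $\kappa$ and apply (2.1) at the times when $s^*_{ij}>0$. On a given machine these times are disjoint for different jobs. Summing over $j$ gives
$$\kappa\sum_j\Delta_j\le(\kappa C+\chi\sigma)F^*+E^*+\sigma F .$$
Lemma 2.2 completes the proof. ∎

**Lemma 2.5.** *The minimum over $C\ge1$ of*
$$\phi(C)=\frac{C^\alpha+\alpha-1}{\alpha-(\alpha-1)C^{-\alpha'}}$$
*is $\rho_\alpha$, attained when $C^{\alpha+\alpha'}=\rho_\alpha$. In particular, (1.1) is at least $2\rho_\alpha$.*

*Proof.* By the weighted AM–GM inequality and (1.2),
$$C^\alpha+(\alpha-1)\rho_\alpha C^{-\alpha'}\ge\alpha\rho_\alpha^{1/\alpha'}=\alpha\rho_\alpha-(\alpha-1),$$
with equality when $C^\alpha=\rho_\alpha C^{-\alpha'}$. This rearranges to $\phi(C)\ge\rho_\alpha$. The last claim follows from $C^{-\alpha'}\le1/C$. ∎

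*Proof of Theorem 2.1.* Take $\sigma=\kappa^{\alpha'}$. Lemma 2.1 gives (2.1) and $F\le(\alpha-1)E_0$. Also $E\le C^\alpha E_0$. Hence, whenever $\kappa C+\chi\kappa^{\alpha'}\le1$,
$$\frac{F+E}{\mathrm{OPT}}\le\frac{F+C^\alpha E_0}{\kappa C(F+E_0)-\kappa^{\alpha'}F}\le\max\left\{\frac{C^{\alpha-1}}{\kappa},\ \frac{C^\alpha+\alpha-1}{\alpha\kappa C-(\alpha-1)\kappa^{\alpha'}}\right\}.\tag{2.2}$$
The last step holds because the middle expression has a positive denominator and is monotone in $F/E_0\in[0,\alpha-1]$.

Let $C^{\alpha+\alpha'}=\rho_\alpha$. For splittable jobs take $\kappa=1/C$. Then (2.2) equals $\max\{C^\alpha,\phi(C)\}=\rho_\alpha$.

For unsplittable jobs take $\kappa=1/(2C)$. Then $\kappa^{\alpha'}\le C^{-\alpha'}/2\le1/2$, so the constraint holds and (2.2) is at most $2\rho_\alpha$. The numerical bounds follow from (2.2) with $(C,\kappa)=(1.08,\,0.596)$ for $\alpha=2$ and $(C,\kappa)=(1.17,\,0.527)$ for $\alpha=3$. ∎

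## 3 Weighted integral flow-time plus energy

Jobs are now unsplittable. A job that completes on machine $i$ at time $c_j$ has flow cost $F_j=w_{ij}(c_j-r_j)$. In this section $W_i(t)$ is the full weight of the released, unfinished jobs on machine $i$. Again $F=\sum_i\int W_i(t)\,dt$.

**Algorithm.** The algorithm maintains a *plan*, which is a complete schedule of the jobs released so far, and follows it. To *insert* job $j$ on machine $i$ at time $t\ge r_j$ with speed $s$ means the following. Run $j$ at speed $s$ during $[t,t+v_{ij}/s]$, and postpone everything planned on $i$ after $t$ by $v_{ij}/s$. No other job changes speed.

> **Integral greedy algorithm** (parameter $\mu>1$)
>
> **Speed scaling, job selection and job assignment:** When job $j$ arrives, insert it with the machine, time and speed that minimize the increase $\Delta_j$ in $\mu F+E$ for the plan.

Let $\widetilde W_i(t)$ be the weight of the jobs on $i$ that are planned, before the insertion, to complete after $t$. The insertion $(i,t,s)$ increases $\mu F+E$ by
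$$\mu w_{ij}(t-r_j)+\frac{v_{ij}}s\Big(\mu\big(\widetilde W_i(t)+w_{ij}\big)+f(s)\Big).\tag{3.1}$$
The best speed is $\bar s\big(\mu(\widetilde W_i(t)+w_{ij})\big)$. The best time is $r_j$ or a later planned completion time. So the minimum is attained among finitely many candidates.

**Theorem 3.1.** *Suppose $c>1$ and $f(cs)\le Kf(s)$ for all $s$. With $\mu=c/(c-1)$, the integral greedy algorithm satisfies*
$$F+E\le\frac{\max\{c,\ 1+c/2\}}{c-1}\,F^*+\frac Kc\,E^* .$$

**Corollary 3.1.** *If $\Gamma_f\le\alpha$, then for suitable $\mu$ the algorithm is $\frac32\rho_\alpha$-competitive. It is 2-competitive for $\alpha=2$ and 2.765-competitive for $\alpha=3$.*

**Competitive ratio.**

*Proof of Theorem 3.1.* Fix a job $j$. Suppose the offline schedule runs it on machine $i$ during a set of times $I_j\subseteq[r_j,c_j^*]$ of measure $T_j$. Let $s_j=v_{ij}/T_j$ be its average speed. We use three facts.

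1. By Jensen's inequality, the offline energy spent on $j$ satisfies $E_j^*\ge T_jf(s_j)$.
2. The mean of $t$ over $I_j$ is at most $c_j^*-T_j/2$. Indeed, the mean is largest when $I_j=[c_j^*-T_j,\,c_j^*]$.
3. For $t\ge r_j$ we have $\widetilde W_i(t)\le W_i(t)$, because later insertions only postpone completions.

For each $t\in I_j$, the algorithm could have used the insertion $(i,t,cs_j)$. By (3.1) and facts 1 and 3,
$$\Delta_j\le\mu w_{ij}(t-r_j)+\frac{\mu T_j}{c}\big(W_i(t)+w_{ij}\big)+\frac KcE_j^* .$$
Average over $t\in I_j$ and use fact 2:
$$\Delta_j\le\mu w_{ij}\Big(c_j^*-r_j+\Big(\frac1c-\frac12\Big)T_j\Big)+\frac\mu c\int_{I_j}W_i(t)\,dt+\frac KcE_j^* .$$
Since $0\le T_j\le c_j^*-r_j$, the first term is at most $\mu\max\{1,\frac12+\frac1c\}F_j^*$. The sets $I_j$ on one machine are disjoint, and $\sum_j\Delta_j=\mu F+E$. Therefore
$$\mu F+E\le\mu\max\Big\{1,\frac12+\frac1c\Big\}F^*+\frac\mu cF+\frac KcE^* .$$
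The theorem follows from $\mu(1-1/c)=1$. ∎

*Proof of Corollary 3.1.* We may take $K/c=c^{\alpha-1}$. Use $c=2$ for $\alpha=2$ and $c=1.6626$ for $\alpha=3$.

In general, write $\rho=\rho_\alpha$ and let $c^{\alpha-1}=\frac32\rho$. Applying $1-e^{-x}\le x$ in (1.2) gives $\alpha-1\le\rho\ln\rho$. So
$$\ln c\ge\frac1\rho+\frac{\ln(3/2)}{\rho\ln\rho}.$$
Thus $c-1\ge\frac1\rho+\frac1{2\rho^2}$, which gives $\frac1{c-1}\le\rho-\frac13$. Hence
$$\frac{1+c/2}{c-1}=\frac12+\frac3{2(c-1)}\le\frac32\rho .$$
It remains to bound $\frac c{c-1}$. If $\rho\ge\frac43$, it is at most $\rho+\frac23\le\frac32\rho$. If $\rho<\frac43$, then $\rho\ln\rho<\ln\frac32$. In that case $\ln c>\frac74$, so $c>3$ and $\frac c{c-1}<\frac32$. ∎

## 4 Resource augmentation

Here the algorithm pays only $f(s/(1+\epsilon))$ for speed $s$, while the offline schedule pays $f(s)$. Jobs are unsplittable.

**Theorem 4.1.** *For every power function and every $\epsilon>0$, there are deterministic immediate-dispatch $(1+\epsilon)$-speed algorithms with ratio $1+\frac2\epsilon$ for fractional flow time plus energy, and $\max\{1+\frac1\epsilon,\ \frac12+\frac3{2\epsilon}\}$ for integral flow time plus energy.*

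*Proof.* For fractional flow time, run the algorithm of Section 2 with $g$ defined from $f$ and with $C=1+\epsilon$. Then $E=E_0$. The values $\kappa=\sigma=1/(2+\epsilon)$ satisfy the hypotheses of Lemma 2.4, because $s\,g(W)\le W+f(s)$. That lemma gives $\mathrm{OPT}\ge\kappa\epsilon(F+E)$.

For integral flow time, run the algorithm of Section 3 with the algorithm's own power function. The proof of Theorem 3.1 needs only that the algorithm's power at speed $cs$ is at most $Kf(s)$. This holds with $c=1+\epsilon$ and $K=1$. ∎

## 5 Lower bounds

In all the instances below, a job has the same volume and weight on every machine where it is allowed.

### 5.1 Randomized algorithms

**Theorem 5.1.** *Let $f(s)=s^\alpha$ with $\alpha>1$. Every randomized immediate-dispatch algorithm has ratio at least $\rho_\alpha$ against an oblivious adversary. This holds for integral flow time, and for fractional flow time with or without splitting.*

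Fix $1<R<\rho_\alpha$ and put $\gamma=1+\alpha'$. We first choose the parameters of a random walk.

**Lemma 5.1.** *There are $1<\ell<R$, $h>1$, $A>1$ and rational $p,q\in(0,1)$ such that*
$$(1-p)Rh+p\ell\ge R,\qquad qR+(1-q)\ell\ge\ell h-(h-1),\tag{5.1}$$
$$(\ell h)^{\alpha'}\le R,\tag{5.2}$$
$$\theta:=\max\big\{(1-p)h^\gamma+p/A,\ \ (qA+1-q)h^{-\gamma}\big\}<1.\tag{5.3}$$

*Proof.* Since $R<\rho_\alpha$, we have $R-R^{1/\alpha'}<1/\alpha'$. Choose $\ell\in(1,R^{1/\alpha'})$ with $R-\ell<1/\alpha'$. Then
$$\frac R{R-\ell}-\frac{\ell-1}{R-\ell}=1+\frac1{R-\ell}>\gamma .$$
So there are rationals $P<\frac R{R-\ell}$ and $Q>\frac{\ell-1}{R-\ell}$ with $P-Q>\gamma$. Choose $A$ with
$$\frac\gamma{P-\gamma}<A-1<\frac\gamma Q .$$

Set $h=1+\delta$, $p=P\delta$ and $q=Q\delta$ for a small rational $\delta>0$. The conditions (5.1) become $P(Rh-\ell)\le R$ and $Q(R-\ell)\ge\ell-1$. These and (5.2) hold for small $\delta$. The two terms in (5.3) equal 1 at $\delta=0$. Their derivatives there are $\gamma-P(A-1)/A$ and $Q(A-1)-\gamma$, and both are negative. ∎

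**The instance.** Consider the Markov chain that starts at $(\mathsf U,1)$ and has the transitions below. We call $b$ the *level*.

| State | Duration | Next state |
|---|---|---|
| $(\mathsf U,b)$ | $0$ | $(\mathsf D,b)$ with probability $p$, otherwise $(\mathsf U,hb)$ |
| $(\mathsf D,b)$ | $b-b/h$ | $(\mathsf U,b/h)$ with probability $q$, otherwise $(\mathsf D,b/h)$ |

Unfold the first $n\ge2$ transitions into a binary tree. The root starts at time 0, and each child starts when its parent ends. Choose $m$ so that $m$ times the probability of every node is an integer.

Place $m$ machines at the root. When an internal node $u$ ends, divide its machines $M_u$ between its children uniformly at random, in exactly the proportions in the table. These divisions are independent. Simultaneous events are handled in a fixed order, ancestors first.

A *descent* of a machine is a maximal sequence of consecutive internal $\mathsf D$-nodes on its path. Suppose a descent starts at time $t_0$ and level $B$, and lasts for time $B-B'$. It is preceded by a node $u$ with state $(\mathsf U,B)$ and time $t_0$.

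Let $f^*(y)=\sup_{s\ge0}(ys-f(s))=(\alpha-1)(y/\alpha)^{\alpha'}$. For each descent of each machine, create a *lot* of volume
$$V=f^*(B)-f^*(B').$$
Cut the lot into $N$ equal jobs, each with weight equal to its volume. Release them at $u$, before $M_u$ is divided, and allow them on all of $M_u$.

The multiset of volumes released at $u$ is determined by the tree, and we present it in a fixed order. The jobs therefore reveal nothing about later divisions.

**Lemma 5.2.** *For every outcome there is an offline schedule, without splitting, whose fractional cost is*
$$Z=\sum_{\text{descents}}\Big(BV-\int_{B'}^Bf^*(y)\,dy\Big).$$
*Its integral cost tends to $Z$ as $N\to\infty$. The number $Z$ is not random, and $Z/m$ is bounded below by a positive constant independent of $n$.*

*Proof.* Run each lot on its own machine during its descent. Write $y=B-(t-t_0)$ and use the speed $\hat s(y)=(f^*)'(y)$. This processes exactly the volume $V$. Since $f(\hat s(y))=y\hat s(y)-f^*(y)$, the cost of the lot is
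$$\int_{B'}^B\big((B-y)\hat s(y)+f(\hat s(y))\big)\,dy=BV-\int_{B'}^Bf^*(y)\,dy .$$
If its jobs are run one after another, the integral cost exceeds this by at most $V(B-B')/N$.

The number of machines on each path is fixed, so $Z$ is not random. The $mp$ machines that descend right after the root each spend energy at least $\int_{1/h}^1f(\hat s(y))\,dy>0$. ∎

*Proof of Theorem 5.1.* By Yao's principle it suffices to bound the expected fractional cost $\mathrm{ALG}$ of a deterministic algorithm that may split jobs. Integral cost is at least fractional cost.

Give each machine a price $\lambda_i$. On entering a node of level $b$, the price is set to $Rb$ at a $\mathsf U$-node and to $\ell b$ at a $\mathsf D$-node. It then falls at unit rate. At a leaf it keeps falling until it reaches 0, and stays there.

Let $x_i$ be the algorithm's unfinished volume on machine $i$. This is also its remaining fractional weight. Consider $\Psi=\sum_i\lambda_ix_i$, which starts and ends at zero. It changes in three ways.

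* *Releases.* All machines allowed for a lot have price $RB$. So the lot raises $\Psi$ by $RBV$, however it is dispatched.
* *Divisions.* Conditional on the past, the $x_i$ are fixed, and each machine of $M_u$ moves with the probabilities in the table. The price just before the division is $Rb$ at a $\mathsf U$-node and $\ell b-(b-b/h)$ at a $\mathsf D$-node. By (5.1), the expected new price is at least the old one. So the expected change in $\Psi$ is non-negative.
* *Processing.* If machine $i$ runs at speed $s_i$, then
$$\tfrac{d}{dt}(\lambda_ix_i)\ge-x_i-\lambda_is_i\ge-\big(x_i+f(s_i)\big)-f^*(\lambda_i).$$

Adding these changes gives
$$\mathbb E[\mathrm{ALG}]\ge R\sum_{\text{descents}}BV-\mathbb E\sum_i\int f^*(\lambda_i)\,dt .$$

During a descent, at a node of level $b$, we have $y\ge b/h$ and hence $\lambda_i\le\ell b\le\ell hy$. By (5.2), $f^*(\lambda_i)\le Rf^*(y)$.

A machine at a leaf of level $b$ contributes at most $\int_0^{Rb}f^*(y)\,dy=O(b^\gamma)$. Give $(\mathsf U,b)$ the value $Ab^\gamma$ and $(\mathsf D,b)$ the value $b^\gamma$. By (5.3), each transition multiplies the expected value by at most $\theta$. So the leaves contribute $O(m\theta^n)$ in total, with a constant independent of $n$ and $N$.

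Thus $\mathbb E[\mathrm{ALG}]\ge RZ-O(m\theta^n)$. By Lemma 5.2, taking $n$ large and then $N$ large shows that the competitive ratio is at least $R$. Finally, let $R\uparrow\rho_\alpha$. ∎

### 5.2 Deterministic algorithms

Let $\xi>1$ solve $\sum_{k\ge1}1/(2^k\xi-1)=1$. At $\xi=1.36$ the first nine terms already sum to more than 1, so $\xi>1.36$.

**Theorem 5.2.** *Consider deterministic immediate-dispatch algorithms for unsplittable jobs.*

*(a) For $f(s)=s^\alpha$ and $\alpha\to\infty$, the ratio is at least $(2-o(1))\frac\alpha{\ln\alpha}$ for fractional flow time and at least $(\xi-o(1))\frac\alpha{\ln\alpha}$ for integral flow time.*

*(b) On fixed-speed machines with $(1+\epsilon)$-speed augmentation, where $0<\epsilon<\sqrt2$, the ratio for fractional flow time is at least $1+2/\epsilon$.*

**The instance.** Fix $p_0,\dots,p_{n-1}>0$, and put $x=\sum_kp_k$ and $S=\sum_k2^kp_k^2$. Start with $2^n$ machines. At time 0, play rounds $k=n-1,\dots,0$. In round $k$, pair up the $2^{k+1}$ surviving machines and offer each pair one job of volume and weight $p_k$. The machine that the algorithm chooses survives.

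The last survivor, the *winner*, holds one job of each size. The offline schedule gives each job to the other machine of its pair. Offline, every loser therefore has one job and the winner has none.

Next fix $\nu,\epsilon>0$ and release a *stream* of jobs allowed only on the winner. Its jobs have volume $\delta$ and weight $\sqrt\delta$. They arrive every $\delta/\nu$ time units during $[0,x/\epsilon]$, starting at time 0. Run offline at speed $\nu$, they have flow cost tending to 0 as $\delta\to0$.

**Lemma 5.3.** *Suppose that for every $t$, the algorithm processes volume at most $(\nu+\epsilon)t+\eta$ on the winner by time $t$. Put $\eta'=\eta+x\sqrt\delta$. Then its flow cost on the winner is at least*
$$\frac{x^2/2-x\eta'}\epsilon\quad\text{(fractional)},\qquad\frac{(x^2+\sum_kp_k^2)/2-x\eta'}\epsilon\quad\text{(integral)}.$$

*Proof.* Let $t\le x/\epsilon$. By time $t$ the stream has released volume at least $\nu t$. If at least $x\sqrt\delta$ of it is unfinished, the remaining weight is at least $x$. Otherwise, the tournament jobs have received volume at most $\epsilon t+\eta'$. In both cases the remaining fractional weight is at least $x-\epsilon t-\eta'$. Integrating gives the first bound.

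Order the winner's tournament jobs by completion time. Let $X_k$ be their total volume up to and including job $k$. The same two cases show that the remaining integral weight is at least $\sum_kp_k\mathbf 1[\epsilon t+\eta'<X_k]$. Integrate and use $\sum_kp_kX_k=(x^2+\sum_kp_k^2)/2$. ∎

*Proof of Theorem 5.2.* (a) Keep the $p_k$ fixed and let $\alpha\to\infty$, with $\delta$ tending to 0 fast enough. Take $\nu=\alpha^{-1/\alpha}$ and $\epsilon=1-\nu\sim(\ln\alpha)/\alpha$.

Offline, run everything at speed $\nu$, which draws power $1/\alpha$. The energy is $O(1/(\epsilon\alpha))=o(1)$. So the offline cost is $S/2+o(1)$ for fractional flow time and $S+o(1)$ for integral flow time.

If the algorithm spends energy more than $x^2/\epsilon$, its cost exceeds both bounds of Lemma 5.3. Otherwise, the inequality $s\le1+s^\alpha/\alpha$ shows that the lemma applies with $\eta=x^2/(\epsilon\alpha)=o(1)$. Up to a factor $1-o(1)$, the two ratios are therefore at least
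$$\frac{x^2}S\cdot\frac\alpha{\ln\alpha}\qquad\text{and}\qquad\frac{x^2+\sum_kp_k^2}{2S}\cdot\frac\alpha{\ln\alpha}.$$

With $p_k=2^{-k}$, the first coefficient tends to 2 as $n\to\infty$. With $p_k=1/(2^{k+1}\xi-1)$, we have $2\xi S-\sum_kp_k^2=x\to1$, so the second coefficient tends to $\xi$.

(b) Take $\nu=1$ and $\eta=0$. Put $a=1+\epsilon$, $r=a/(1+a)$ and $p_k=(1-r)r^k$. Since $\epsilon<\sqrt2$, we have $2r^2<1$.

In the algorithm's schedule, each of the $2^k$ losers of round $k$ holds volume $r^{k+1}-r^n$. Its flow cost is at least $(r^{k+1}-r^n)^2/(2a)$. Add the winner's cost from Lemma 5.3, divide by the offline cost, and let $\delta\to0$ and $n\to\infty$. The ratio is at least
$$\frac{\frac1\epsilon+\frac{r^2}{a(1-2r^2)}}{\frac{(1-r)^2}{1-2r^2}}=\frac{1+2a-a^2}\epsilon+a=1+\frac2\epsilon .\qquad∎$$

### 5.3 Arbitrary power functions

**Theorem 5.3.** *For every power function as defined in Section 2, and for both objectives, the optimal competitive ratio lies between $\Lambda_f/2000$ and $4\Lambda_f$. The lower bound also holds for randomized algorithms that may delay dispatch or migrate jobs.*

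*Proof.* For the upper bound, let $L>\Lambda_f$ and $c=1+1/L$, so that $f(cs)\le Lf(s)$. For integral flow time, Theorem 3.1 gives ratio at most $(3L+1)/2$.

For fractional flow time, run the algorithm of Section 2 with $C=c$ and with $g$ defined from $f_0=f/L$. Its true energy satisfies $E\le L^2E_0$, which is too weak to use directly, so we also use the margin on $E_0$ in Lemma 2.4. Take $\kappa=\sigma=1/(1+c)$. Then $\kappa s\,g(W)\le\kappa W+\kappa f(s)/L$. The proof of Lemma 2.4, with this inequality in place of (2.1), gives
$$c(F+E_0)-F\le(1+c)F^*+E^*/L .$$
More generally, the same argument with $f_0=\beta f$, for any $\beta>0$, gives
$$F/L+cE_0\le(1+c)F^*+\beta E^*,\qquad E\le LE_0/\beta .$$
We use this with $\beta=1$. Multiplying the first inequality by $L$ yields $F+E\le F+cLE_0\le3LF^*+LE^*$. So the ratio is at most $3L$.

For the lower bound we may assume $\Lambda_f>12$. Take $12\le L<\Lambda_f$ and $c=1+1/L$. Some speed $s$ has $f(cs)>Lf(s)$, and we rescale volumes so that $s=1$. Choose a finite $D$ with $Lf(1)<D\le f(c)$. By convexity, $f(s)\ge(s-c)LD/2$ for $s>c$. Hence, while the algorithm has spent energy at most $LD/16$, any $k$ machines process volume at most $kct+1/8$ in an interval of length $t$.

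Use three machines and jobs of density $D$. At time 0, release two unit-volume jobs allowed on $\{1,2\}$ and two allowed on $\{2,3\}$. At time 1, choose one of these two pairs uniformly at random. During $[1,1+L]$, give each of its machines a private stream of tiny jobs at rate 1.

Offline, run at speed 1 and finish the chosen pair's two jobs by time 1. The remaining machine runs the other two. The four jobs have integral flow cost $5D$. As the stream jobs shrink, their flow cost vanishes and the total energy tends to $(4+2L)f(1)$. So the offline cost is at most $8D$.

Suppose the algorithm has spent energy at most $LD/16$ by time 1. Then volume at least $4-3c-1/8\ge5/8$ remains. With probability at least $1/2$, at least $5/16$ of it belongs to the chosen pair. In that event, either the energy eventually exceeds $LD/16$, or the backlog at time $1+t$ is at least $3/16-2t/L$ for all $t\le L$. The latter costs at least $9DL/1024$ in flow time.

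In all cases the expected cost is at least $9DL/2048$. The ratio is therefore at least $L/2000$. ∎

For example, let $f(s)=s^2+N^2\max(s-1,0)$ with $N\ge1$. The right derivative at 1 shows that $\Gamma_f\ge N^2$. For $c=1+1/L$,
$$\max(cs-1,0)\le c\max(s-1,0)+c^2s^2/L ,$$
so $f(cs)\le c^2(1+N^2/L)f(s)$. Taking $L=4N$ gives $\Lambda_f\le4N$. The optimal ratio is thus $O(N)$, whereas $\Gamma_f/\log\Gamma_f=\Omega(N^2/\log N)$.
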